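# How Often Must Momentum Be Retuned in Multi-Tier Federated Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** HierMo stacks Nesterov momentum at the workers and at the edge nodes, and keeps both momentum factors fixed. Nesterov's optimal method instead changes its factor at every iteration. In this paper, we ask how many changes (retunings) a hierarchy needs, and whether extra tiers can replace them. We determine the optimal worst-case error up to absolute constants, for predetermined schedules and workers with a common smooth convex loss. With $T$ iterations and $r$ retunings it is $\Theta(T^{-2+2^{-r}})$, however many tiers are used. Hence $\log_2\log_2T\pm O(1)$ retunings are necessary and sufficient for full acceleration. Now let the edge factor change at each of $K=T/\tau$ aggregations, with the two factors summing to at most one. Then $r$ retunings of the worker factor give $\Theta(\max\{(\tau K^2)^{-2+2^{-r}},T^{-2}\})$, so one retuning suffices when $\tau\le K^2$. Without retuning, the optimal error is $(1+o(1))/(8T)$, and it is attained with no momentum at all.

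## I. Introduction

Hierarchical federated learning (FL) places edge nodes between the workers and the cloud [2]. Each tier runs on its own clock, so each can carry its own momentum. Yang et al. [1] use this freedom in HierMo. Workers extrapolate with a factor $\gamma$ at every iteration, and edge nodes extrapolate with a factor $\gamma_a$ every $\tau$ iterations. They report an $O(1/T)$ bound, and show that for small learning rates it is tighter than the bound of the momentum-free algorithm HierFAVG.

On smooth convex problems, momentum can achieve the much faster rate $O(1/T^2)$ [3]. The classical method does so by increasing its factor at every iteration, so that its memory grows with time. A hierarchy with fixed factors already has memories of several lengths. This suggests a question:

*Can the time scales of a hierarchy replace a momentum schedule? If not, how often, and at which tier, must the factors be retuned?*

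In this paper, we answer this question with matching upper and lower bounds. The obstacle is overshoot. Under fixed factors, an early gradient moves the model at least as far as a later gradient of the same size. Early gradients can be large, and this limits the momentum that can safely be used. Each retuning replaces the remaining gap to the optimal rate by its square root, and no choice of tiers does better.

Our contributions are as follows.

- We prove that the optimal error with $r$ retunings is $\Theta(T^{-2+2^{-r}})$, uniformly in $r$. The lower bound allows any number of tiers, any periods, and any nonnegative factors.
- We determine the value of a freely scheduled edge factor: it replaces $T$ by $\tau K^2$ in this law, until the rate $T^{-2}$ is reached.
- We prove that HierMo with fixed factors does not improve on tuned HierFAVG in the worst case, even in the leading constant.

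Section II reviews related work, and Section III formulates the problem. Section IV states the results. Section V gives the optimal schedules, and Section VI concludes. Complete proofs are in the Appendix.

## II. Related Work

### A. Momentum Schedules in Machine Learning

Constant momentum admits $O(1/T)$ guarantees on smooth convex problems [8]. Arjevani and Shamir [4] prove that stationary linear methods with finite memory cannot achieve a better exponent. Their result shows that some time variation is needed, but not how much. We quantify it for Nesterov momentum, with factors and depth that may depend on $T$.

Piecewise-constant momentum is used in practice [7] and for noisy strongly convex problems [9]. Regularization reductions accelerate with logarithmically many stages, but they modify the loss [10]. Exponents of the form $2-2^{-r}$ also occur in batched bandits [21].

Our hard instances build on known ones. Huber functions give tight examples for gradient descent [14], and they expose overshoot in [15], [16]. Jung, Cho and Yun [17] introduced chains of one-sided Huber functions, which Ma and Zhang [18] adapted to the heavy-ball method. We use this architecture. The new ingredients are a depth-independent overshoot estimate and an invariant that controls momentum carried across a retuning.

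### B. Momentum in Two-Tier and Three-Tier Federated Learning

FedAc [6] applies acceleration at the workers. Khaled et al. [5] combine plain local steps with a scheduled outer Nesterov method. Both allow gradient noise, and both have the noiseless term $1/(\tau K^2)$ on convex problems. Within HierMo, we show that no fixed worker factor improves this term, while a single retuning improves it polynomially in $\tau$.

Inner and outer momentum are analyzed together through eigenmodes in [12]. For three tiers, [11] adapts the edge factor online, and [13] corrects for data heterogeneity. To our knowledge, the dependence of the rate on the number of retunings has not been determined before, even for one tier.

## III. Problem Formulation

### A. Overview

We consider the worker-edge-cloud system of [1], with $T=K\tau$ iterations and $K$ edge aggregations. To isolate the effect of momentum, we let all workers use exact gradients of the same loss $F$. Averaging then changes nothing, and the cloud period $\pi$ plays no role.

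Our lower bounds therefore hold for every heterogeneous problem class that contains this case. Our upper bounds do not include client drift or gradient noise.

### B. Multi-Tier HierMo

**Algorithm 1.** Tier $j=1,\dots,m$ has a period $\tau_j$, a buffer $y^{(j)}$, and factors $\gamma_j(t)\ge0$. Initialize $x$ and all buffers to $x^0$. For $t=1,\dots,T$:

1. Set $x\gets x-\eta\nabla F(x)$.
2. For $j=1,\dots,m$ in order, if $\tau_j$ divides $t$, tier $j$ *fires*:
$$(x,\;y^{(j)})\gets\big(x+\gamma_j(t)(x-y^{(j)}),\;x\big).$$
3. Denote the resulting model by $x^t$.

HierMo is the case $m=2$, $(\tau_1,\gamma_1)=(1,\gamma)$ and $(\tau_2,\gamma_2)=(\tau,\gamma_a)$. With all factors zero we obtain HierFAVG, which here is gradient descent.

A set of factors is *retuned $r$ times* if $\{1,\dots,T\}$ splits into at most $r+1$ intervals, called *stages*, on each of which these factors are constant. Buffers are not reset between stages. All parameters may depend on $T$, but are chosen before $F$.

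## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** $F$ is convex and $\beta$-smooth, and has a minimizer $x^*$.

The error of a parameter choice is
$$\mathrm{Err}=\sup\frac{F(x^T)-F(x^*)}{\beta\|x^0-x^*\|^2},$$
where the supremum is over all dimensions, all such $F$ and $x^*$, and all $x^0\neq x^*$. We study two optimal errors, both with a constant learning rate $0<\eta\le2/\beta$.

- $E_{\rm all}(T,r)$ is the infimum of $\mathrm{Err}$ over all depths, periods and nonnegative factors, when the whole set of factors is retuned $r$ times.
- $E_{\rm edge}(\tau,K,r)$ is the infimum of $\mathrm{Err}$ for HierMo with period $\tau$ and $T=K\tau$, when $\gamma$ is retuned $r$ times and $\gamma_a(t)\in[0,1-\gamma(t)]$ is arbitrary.

The constraint $\gamma+\gamma_a\le1$ is the two-tier analogue of requiring a momentum factor to be at most one. All constants $C$, $C_i$, and all constants hidden in $\Theta(\cdot)$, are absolute.

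### B. Gradient Influence

A *nonnegative run* is a scalar run of Algorithm 1 that starts from zero and, in Step 1, adds a nonnegative input to $x$ in place of the gradient step. Let $h(s,t)$ be the value of $x^t$ when the only input is $1$ at iteration $s$. By linearity, every run satisfies
$$x^t=x^0-\eta\sum_{s\le t}h(s,t)\nabla F(x^{s-1}).\tag{1}$$

**Lemma 1.** *Let $h^0$ be the influence for constant factors $\gamma_j^0\ge0$ and the same periods.*

*(a) In a nonnegative run, $x^t$ is nondecreasing in $t$, in every input, and in every factor.*

*(b) $h^0(s,t)$ is nonincreasing in $s$.*

*(c) Let $n<t$, and let $\gamma_j(\cdot)\ge\gamma^0_j$ in iterations $n,\dots,t$. If iteration $n$ of a nonnegative run moves $x$ by $X$, then $x^t\ge X\,h^0(n+1,t)/6$.*

See Appendix A for the proof. The constant in (c) does not depend on the number of tiers.

### C. Optimal Convergence Rates

We first treat the case where every change of a factor counts as a retuning.

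**Theorem 1.** *For all $T\ge1$ and $r\ge0$,*
$$E_{\rm all}(T,r)=\Theta\big(T^{-2+2^{-r}}\big).$$
*The upper bound is attained by worker momentum alone.*

*Proof sketch.* Suppose that a stage starts with error $\Delta$. Choosing $1-\gamma\approx\sqrt\Delta$ keeps the overshoot bounded and reduces the error to about $\sqrt\Delta/T$. A stage that makes faster progress must overshoot, by Lemma 1, and a Huber chain converts this overshoot into error. See Appendices B–D for the complete proof.

We next let the edge nodes change their factor at no cost.

**Theorem 2.** *For all $\tau,K\ge1$ and $r\ge0$, with $T=K\tau$,*
$$E_{\rm edge}(\tau,K,r)=\Theta\Big(\max\big\{(\tau K^2)^{-2+2^{-r}},\;T^{-2}\big\}\Big).$$

*Proof sketch.* Within a stage, the edge tier multiplies the influence of a gradient by at most $2K$. The lower bound of Theorem 1 therefore holds with $2KT$ in place of $T$. A Lyapunov function for the two interacting momenta shows that a gain of order $K$ is achievable in every stage. See Appendices B–D for the complete proof.

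**Observation 1.** Theorem 1 implies that the rate $O(T^{-2})$ requires $\log_2\log_2T-O(1)$ retunings, and that $\lfloor\log_2\log_2T\rfloor$ suffice. With a free edge factor and fixed $r$, this rate is attainable exactly when $\tau=O(K^{2^{r+1}-2})$. The first cases are as follows.

| $r$ | All changes counted | Edge factor free | Free edge reaches $T^{-2}$ when |
|---|---|---|---|
| 0 | $T^{-1}$ | $(\tau K^2)^{-1}$ | $\tau=O(1)$ |
| 1 | $T^{-3/2}$ | $\max\{(\tau K^2)^{-3/2},T^{-2}\}$ | $\tau=O(K^2)$ |
| 2 | $T^{-7/4}$ | $\max\{(\tau K^2)^{-7/4},T^{-2}\}$ | $\tau=O(K^6)$ |

### D. Comparison between HierMo and HierFAVG

For fixed factors, which is the setting of [1], we also obtain the leading constant.

**Theorem 3.** *For all $T\ge1$,*
$$\frac1{8T+2}\le E_{\rm all}(T,0)\le\frac1{8T+2-2\ln(4T)}.$$
*The lower bound holds for every $\eta>0$. The upper bound is achieved by HierFAVG.*

See Appendix E for the proof. The comparison in [1, Theorem 6] concerns two upper bounds at a common small learning rate. Theorem 3 shows that, on a common convex loss, the advantage vanishes to leading order once the learning rate is tuned.

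## V. Momentum Schedule Optimization

We now describe the schedules that attain Theorems 1 and 2. Take $\eta=1/(2\beta)$, which satisfies the step-size condition of [1]. Translate so that $x^*=0$, and let $\Phi=\eta(F-F(0))$.

Since $\Phi$ is $\frac12$-smooth, every $y$ can be written uniquely as $y=x-\nabla\Phi(x)$. As in [20], we attach to $y$ the value
$$f(y)=\Phi(x)-\tfrac12\|\nabla\Phi(x)\|^2.$$
For a state with model $x$ and worker buffer $y$, define its distance and energy by
$$R=\|y\|,\qquad \mathcal E=2f(y)+\|x-y\|^2.$$

Let $\sigma=10^{-3}$. Our schedules consist of two kinds of *phases*. Each has $N$ iterations and a constant $\gamma=1-\alpha$, where $0<\alpha\le\sigma$.

- A *worker phase* has $\gamma_a=0$. We put $a=\alpha$ and $A=1$.
- An *edge phase* starts right after an aggregation that used $\gamma_a=0$, and $\tau$ divides $N$. It uses $\gamma_a=\alpha-a$ with $0<a\le\sigma\alpha$, except that $\gamma_a=0$ at its last aggregation. We put $A=\alpha\tau/(1-\gamma^\tau)\le1+\alpha\tau$.

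**Lemma 2.** *If $A\mathcal E\le\theta^2a^2$ at the start of a phase, with $\theta>0$, then at its end*
$$R'\le R+C\theta,\qquad \mathcal E'\le C(R+\theta)^2\,a/N.$$
*In a worker phase, also $\mathcal E'\le\mathcal E$.*

See Appendix C for the proof.

**Algorithm 2.** Let $Q=T$ for Theorem 1 and $Q=\tau K^2$ for Theorem 2. Let $B$ be a large absolute constant, and let $\Delta_0=\sigma^2$. For $i=0,\dots,r$:

1. Set $\theta_i=2^{-\min\{i,r-i\}}$ and $N_i=\lfloor T2^{i-r-1}\rfloor$. The last stage also takes all leftover iterations.
2. For Theorem 1, run a worker phase of length $N_i$ with $\alpha_i=\sqrt{\Delta_i}/\theta_i$. For Theorem 2, set $\alpha_i=\max\{\sqrt{\Delta_i}/\theta_i,\;\sigma/\tau\}$ and run the edge schedule of Appendix D.1 for $N_i$ iterations.
3. Set
$$\Delta_{i+1}=B^{r-i+1}\max\{\sqrt{\Delta_i}/Q,\;T^{-2}\}.\tag{2}$$

The schedule does not require knowledge of $\|x^0-x^*\|$. We have not optimized its constants.

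## VI. Conclusion

We have determined how the optimal rate of multi-tier momentum depends on the number of retunings. Additional tiers cannot replace retuning. A freely scheduled edge factor can, and it reduces the number of worker retunings to one whenever $\tau\le K^2$. Learning-rate schedules, negative or adaptive factors, and upper bounds with client drift lie outside these results.

## Appendix

### A. Proof of Lemma 1

(a) Define the gaps $d_j=x-y^{(j)}$. An input $J$ adds $J$ to $x$ and to every gap. A firing of tier $j$ adds $J=\gamma_jd_j$ to $x$ and to the other gaps, and sets $d_j=J$. All coefficients are nonnegative, which proves (a).

(b) With constant factors, a firing preserves $x-\sum_j\gamma_j^0y^{(j)}$. Hence
$$x=I+\sum_j\gamma^0_jy^{(j)},\tag{3}$$
where $I$ is the total input so far. For two tiers, this is the form of coupling used in Katyusha [19].

Compare two runs with one unit input each. The run with the earlier input always has at least as large an $I$. A firing copies $x$ into a buffer, so by (3) and induction this run also has at least as large buffers and $x$. The argument also applies to inputs inserted between two firings.

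(c) By (a), we may remove the inputs after iteration $n$ and lower the later factors to $\gamma_j^0$. Then $x^t-x^n=\sum_jp_jd_j$, where the $d_j$ are the gaps after iteration $n$ and the coefficients $p_j$ are nonnegative. Put $H=h^0(n+1,t)$, so that $H=1+\sum_jp_j$.

A unit gap at tier $j$ alone has no effect until tier $j$ fires, when it acts as an input of size $\gamma_j^0$. Thus $p_j\le\gamma_j^0H$ by the proof of (b).

Let $\mathcal J$ consist of the tiers $j$ that fire in iteration $n$ and satisfy $\sum_{i\ge j,\ i\text{ fires}}\gamma_i^0\le\frac12$. Then $\sum_{j\in\mathcal J}p_j\le H/2$.

We claim that $d_j\ge X/3$ for $j\notin\mathcal J$. If $j$ does not fire, then $d_j\ge X$. Otherwise, let $X_0$ be the part of $X$ made before $j$ fires. Every firing tier $i\ge j$ has gap at least $X_0$ when it fires. Hence $d_j=X-X_0\ge X_0/2$, which gives the claim. Therefore
$$x^t\ge X+\frac X3\sum_{j\notin\mathcal J}p_j\ge\frac X3\cdot\frac H2.\qquad\blacksquare$$

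### B. Proof of the Lower Bounds in Theorems 1 and 2

Rescale so that $\beta=1$ and $\eta\le2$. Define the nondecreasing function
$$S(t)=1+\eta\sum_{s\le t}h(s,t).$$

*1) The chain.* Let $\psi_\nu(0)=0$ and $\psi_\nu'(z)=\min\{\max\{z,0\},\nu\}$. Then $\psi_\nu(z)\ge\nu z-\nu^2/2$. For slopes $4=\nu_0\ge\nu_1\ge\dots\ge\nu_d>0$, define
$$F(x)=\frac14\sum_{i=1}^d\psi_{\nu_i}(x_{i-1}-x_i),\qquad x_i^0=\frac{\nu_i-\nu_{i+1}}4\quad(0\le i\le d),$$
where $\nu_{d+1}=0$. This function is convex and $1$-smooth, with minimum $F(0)=0$. The coordinates of $x^0$ are nonnegative and sum to one, so $\mathrm{Err}\ge F(x^T)$.

Put $U_0\equiv1$, $U_{d+1}\equiv0$, and, for $1\le i\le d$,
$$U_i(t)=\frac{\nu_i}4+\frac\eta4\sum_{s\le t}h(s,t)\,\psi'_{\nu_i}(x^{s-1}_{i-1}-x^{s-1}_i).$$
Each $U_i$ is a constant plus a nonnegative run. By (1), $x_i^t=U_i(t)-U_{i+1}(t)$. The *margin* of link $i$ therefore satisfies
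$$x^t_{i-1}-x^t_i\ge U_{i-1}(t)-2U_i(t).\tag{4}$$
Call the link *saturated* at time $t$ if its margin is at least $\nu_i$. We have $U_i(t)\le\nu_iS(t)/4$, with equality if the link is saturated at all times before $t$.

*2) The invariant.* Call $\kappa>0$ *attainable at time $t_0$* if there are slopes $\nu_0,\dots,\nu_i$ such that every chain beginning with them satisfies
$$U_i(t)\ge\kappa S(t)\quad\text{for all }t\le t_0.$$
The value $\kappa=1$ is attainable at time $0$, with $i=0$.

Given such slopes, append $\nu_{i+1}=\kappa/2$. This is allowed because $\kappa\le U_i(0)=\nu_i/4$. Consider any chain beginning with the extended list, and write $U=U_{i+1}$. For $t\le t_0$, (4) shows that the new margin is at least $\frac34\kappa S(t)$. Hence the new link is saturated, and $U(t)=\kappa S(t)/8$.

If $t_0=T$, this link gives
$$\mathrm{Err}\ge\frac14\Big(\frac38\kappa^2S(T)-\frac{\kappa^2}8\Big)\ge\frac{\kappa^2S(T)}{16}.\tag{5}$$

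*3) One stage.* Consider a stage $(t_0,t_1]$. Suppose there are constants $\gamma_j^0\ge0$ such that $\gamma_j(\cdot)\ge\gamma_j^0$ in the stage and
$$\sum_{s=n+1}^th(s,t)\le Q\,h^0(n+1,t)\qquad(t_0\le n<t\le t_1).\tag{6}$$
Let $\kappa$ be attainable at $t_0$, and write $S_0=S(t_0)$ and $S_1=S(t_1)$. We claim that both
$$\kappa S_0/S_1\quad\text{and}\quad\kappa/\Gamma,\qquad\text{where }\Gamma=8\big(1+4Q/\sqrt{S_0}\big),\tag{7}$$
are attainable at $t_1$. The first is attainable because $U_i$ is nondecreasing.

For the second, append the link of part 2. Then $U(t_0)=\kappa S_0/8$. By (4), the link is saturated at every $t\ge t_0$ with $U(t)\le\kappa S_0/4$. Let $n$ be the first time with $U(n)>\kappa S_0/4$, or $n=\infty$ if there is none. Up to iteration $n$, every input to $U$ equals $\iota=\eta\kappa/8$, so $U(t)=\kappa S(t)/8$ for $t\le n$.

Now let $n<t\le t_1$, and put $H=h^0(n+1,t)$. Lemma 1(a,b) gives
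$$U(t)\ge\iota(n-t_0)H.$$
Also, some iteration in $(t_0,n]$ moved $U$ by at least $\kappa S_0/(8(n-t_0))$. Lemma 1(b,c) therefore gives
$$U(t)\ge\frac{\kappa S_0H}{48(n-t_0)}.$$
Taking the geometric mean yields $\iota H\le U(t)\sqrt{6\eta/S_0}\le4U(t)/\sqrt{S_0}$. Only inputs after iteration $n$ can be smaller than $\iota$, so (6) gives
$$\frac{\kappa S(t)}8\le U(t)+\iota QH\le U(t)\Big(1+\frac{4Q}{\sqrt{S_0}}\Big).$$
This proves the claim.

*4) All stages.* Suppose that (6) holds in every stage with the same $Q\ge T$. Start from $\kappa=1$, and after each stage keep the larger value in (7). Then $\kappa S\ge1$ at every stage boundary, so $\Psi=1/(\kappa^2S)$ satisfies $\Psi\le S$.

The larger value in (7) is at least the geometric mean of the two. Hence the values of $\Psi$ at successive boundaries satisfy $\Psi_0=1$ and
$$\Psi_{j+1}\le\Gamma\Psi_j\le8\Psi_j+32Q\sqrt{\Psi_j}.$$

Let $M_j=(40Q)^{2-2^{1-j}}$, so that $M_0=1$ and $M_{j+1}=40Q\sqrt{M_j}$. If $M_r\le Q^2$, induction gives $\Psi_j\le M_j$ for $j\le r+1$. Then (5) yields $\mathrm{Err}\ge1/(16M_{r+1})$.

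Otherwise $M_{r+1}>T^2$. We then use [3, Theorem 2.1.7]: every method whose iterates lie in $x^0$ plus the span of the previous gradients has $\mathrm{Err}\ge3/(32(T+1)^2)$. This bound applies in the first case too. Thus in both cases
$$\mathrm{Err}\ge C^{-1}\max\{Q^{-2+2^{-r}},\;T^{-2}\}.$$

*5) The value of $Q$.* For Theorem 1, let $\gamma_j^0$ be the factors of the stage. Lemma 1(b) gives (6) with $Q=T$.

For Theorem 2, take $(\gamma_1^0,\gamma_2^0)=(\gamma,0)$. Then $H=h^0(n+1,t)=1+\gamma+\dots+\gamma^{t-n}$. By Lemma 1(a,b), each term on the left of (6) is at most $x^t$ in the run with constant factors $(\gamma,1-\gamma)$ and a unit input at iteration $n+1$. In that run, (3) reads
$$x-y^{(2)}=1+\gamma\,(y^{(1)}-y^{(2)}).$$
Initially, and right after each edge firing, we have $y^{(1)}\le y^{(2)}$. After $l$ further worker firings, it follows that $x-y^{(2)}\le1+\gamma+\dots+\gamma^l\le H$. Each edge firing thus increases $y^{(2)}$ by at most $H$, and $x^t\le(K+1)H$. Hence (6) holds with $Q=2KT=2\tau K^2$. $\blacksquare$

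### C. Proof of Lemma 2

*1) Basic inequality.* Let $g=\nabla\Phi(x)$, $y=x-g$, and define $g',y'$ from $x'$ in the same way. Since $\Phi$ is convex and $1$-smooth, [3, Theorem 2.1.5] gives
$$\Phi(x')\ge\Phi(x)+\langle g,x'-x\rangle+\tfrac12\|g-g'\|^2.$$
This rearranges to
$$f(y)-f(y')\le\langle g,y-y'\rangle.\tag{8}$$
Also $f(0)=0$, and the descent lemma gives $f\ge\Phi\ge0$.

Consider $n$ iterations with no edge extrapolation between them. Let $y_0$ be the initial worker buffer and $y_0+p$ the initial model. Let $g_t$ be the gradient of $\Phi$ used in iteration $t$, and $y_t$ the resulting buffer. Put
$$f_t=f(y_t),\qquad v_t=y_t-y_{t-1},\qquad w_t=p-\sum_{s\le t}g_s.$$
Then $v_1=p-g_1$, and $v_t=\gamma v_{t-1}-g_t$ for $t\ge2$. Consequently, for $t\ge1$,
$$w_t=(y_t-y_0)-\gamma(y_{t-1}-y_0),\qquad w_t+\alpha y_0=\alpha y_t+\gamma v_t.\tag{9}$$

*2) Worker phase.* By (8) and (9),
$$\|w_{t-1}+\alpha y_0\|^2-\|w_t+\alpha y_0\|^2\ge2\langle g_t,\alpha y_t+\gamma v_t\rangle\ge2\alpha f_t+2\gamma(f_t-f_{t-1}).$$
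Let $\mathcal E_0=2f_0+\|p\|^2$ and $\mathcal E_t=2f_t+\gamma^2\|v_t\|^2$. By (8), $2(f_t-f_{t-1})\le\|v_t+g_t\|^2-\|v_t\|^2$, that is,
$$\mathcal E_t+(1-\gamma^2)\|v_t\|^2\le\mathcal E_{t-1}.$$
Thus $\mathcal E_t$ is nonincreasing, and $\alpha\mathcal E_t\le2\alpha f_t+\mathcal E_{t-1}-\mathcal E_t$. Summing over $t$ gives
$$\alpha n\,\mathcal E_n+\|w_n+\alpha y_0\|^2\le\|p+\alpha y_0\|^2+2\gamma(f_0-f_n)+\mathcal E_0-\mathcal E_n.\tag{10}$$
For a worker phase, take $n=N$. The right side is at most $\alpha^2(R+2\theta)^2$. This bounds $\mathcal E'$, and (9) gives $R'\le R+3\theta$.

*3) One edge interval.* Now take $n=\tau$. Define
$$\varphi_t=\frac{1-\gamma^t}\alpha,\qquad A_t=\frac t{\varphi_t},\qquad u_t=\frac{y_t-y_0}{\varphi_t},\qquad\xi_t=w_t-u_t.$$
We write $\varphi,A,u,\xi,w$ for the values at $t=\tau$. We claim that
$$W:=\|p\|^2-\|w\|^2\ge2A(f_\tau-f_0)+\sum_t\|g_t\|^2+\frac{\alpha\tau}2\|\xi\|^2.\tag{11}$$

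The sequence $A_t$ is nondecreasing, with $A_1=1$. Since $A_t-1=\alpha\sum_{i<t}\varphi_i/\varphi_t$ and $\varphi_i\ge i\varphi_t/t$, we have $A_t-1\ge\alpha(t-1)/2$ and $A_{t+1}\le A_t+\alpha$. Hence $A\le1+\alpha\tau$, and for $t\ge2$,
$$(A_t-1)\frac{t^2}{(t-1)^2}\ge(A_t-1)\frac{t+1}{t-1}\ge A_{t+1}-1.\tag{12}$$

Let $\zeta_1=0$ and $\zeta_t=\varphi_t(u_t-u_{t-1})$ for $t\ge2$. By (9) and $\gamma\varphi_{t-1}=\varphi_t-1$, we have $\xi_1=0$ and, for $t\ge2$,
$$w_t=u_{t-1}+\zeta_t,\qquad\xi_t=(1-1/\varphi_t)\zeta_t,\qquad\zeta_t+g_t=\xi_{t-1}.$$
Apply (8) at $y_t$, against $y_{t-1}$ with weight $A_{t-1}$ and against $y_0$ with weight $A_t-A_{t-1}$, where $A_0=0$. This gives
$$A_t(f_t-f_0)-A_{t-1}(f_{t-1}-f_0)\le\langle g_t,tu_t-(t-1)u_{t-1}\rangle=\langle g_t,w_t+(A_t-1)\zeta_t\rangle.$$
First, $2\sum_t\langle g_t,w_t\rangle=W-\sum_t\|g_t\|^2$. Second, for $t\ge2$ we have $2\langle g_t,\zeta_t\rangle\le\|\xi_{t-1}\|^2-\|\zeta_t\|^2$ and $\|\zeta_t\|\ge\frac t{t-1}\|\xi_t\|$. By (12),
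$$2(A_t-1)\langle g_t,\zeta_t\rangle\le(A_t-1)\|\xi_{t-1}\|^2-(A_{t+1}-1)\|\xi_t\|^2.$$
Summing over $t$ and using $A_{\tau+1}-1\ge\alpha\tau/2$ proves (11).

*4) The edge update.* Let $\gamma_a=\alpha-a$, and let $y_0+e$ be the edge buffer at the start of the interval. In parts 4–6, a prime on $e,p,q,z,V,Z$ denotes its value after the next aggregation. Put
$$\varepsilon=\gamma^\tau,\quad c=\gamma_a\varepsilon,\quad k=a\varphi,\quad G=\sum_tg_t,\quad q=p-\gamma_ae,\quad z=\gamma_ae-cp.$$
The algorithm gives $e'=\gamma v_\tau$ and $p'=e'+\gamma_a(\varphi u+e'-e)$. By (9),
$$e'=w-\alpha\varphi u=\varepsilon w+(1-\varepsilon)\xi.$$
Substituting, and using $w=p-G$, we obtain
$$q=(1-c)p-z,\qquad q'=q-G-ku,$$
$$q-G=(1-c)u+\omega,\qquad\text{where }\omega=(1-c)\xi-cG-z,$$
$$z'=(1-c)\gamma_a(1-\varepsilon)\xi+c(z+cG+ku).$$

Let $D=D_1+D_2+D_3+D_4$, where
$$D_1=\sum_t\|g_t\|^2,\quad D_2=\alpha\tau\|\xi\|^2,\quad D_3=\tau\|z\|^2,\quad D_4=k\|u\|^2.$$
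We have $\|G\|^2\le\tau D_1$, $c\le\sigma$, $c\tau\le\alpha\tau\exp(-\alpha\tau)<0.37$, and $k\le\sigma\min\{1,\alpha\tau\}$. Hence
$$k\|\omega\|^2\le3\sigma D,\qquad\tau\|z'\|^2\le4\sigma D.\tag{13}$$
Young's inequality gives
$$\|q\|^2-\|q-G\|^2=(1-c)W-c\|G\|^2-2\langle G,z\rangle\ge(1-c)W-0.62D_1-4D_3,\tag{14}$$
$$\|q-G\|^2-\|q'\|^2=(2-2c-k)D_4+2k\langle\omega,u\rangle\ge D_4-6\sigma D.\tag{15}$$
Define
$$V=2(1-c)Af_0+\|q\|^2+5\tau\|z\|^2.$$
Combining (11) and (13)–(15),
$$V-V'\ge0.379D_1+0.499D_2+D_3+D_4-26\sigma D\ge D/3.\tag{16}$$

*5) The distance.* Let $Z=q+ay_0$, so that $Z'=Z-G$. In (10), substitute
$$\|p+\alpha y_0\|^2-\|w+\alpha y_0\|^2=W+2\alpha\langle G,y_0\rangle,$$
$$\mathcal E_0-\mathcal E_\tau\le2(f_0-f_\tau)+W+2\alpha\varphi\langle w,u\rangle.$$
Multiply by $b=a/\alpha\le\sigma$, and use $2k\langle w,u\rangle\le3D_4+k\|\xi\|^2\le3D$. The result is
$$2a\langle G,y_0\rangle\ge a\tau\mathcal E_\tau-2bW+2b(1+\gamma)(f_\tau-f_0)-3D.$$
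Adding (14) and applying (11),
$$\|Z\|^2-\|Z'\|^2\ge a\tau\mathcal E_\tau+2M(f_\tau-f_0)-7D,\tag{17}$$
where $M=(1-c-2b)A+b(1+\gamma)\in[0,A]$.

Let the phase have $L=N/\tau$ intervals, and let $V_i,Z_i$ be the values after $i$ of them. Define $V_L,Z_L$ as if the last aggregation also used $\alpha-a$. This does not affect the worker buffer, and the true final energy $\mathcal E'$ is $\mathcal E_\tau$ of the last interval.

Initially $e=p$. Since $A\ge\max\{1,\alpha\tau\}$, this gives $V_0\le2A\mathcal E\le2\theta^2a^2$ and $\|Z_0\|\le aR+\sqrt{V_0}$. By (16), the sum of $D$ over the intervals is at most $3V_0$. Summing (17) therefore gives
$$\|Z_L\|^2+a\tau\sum_{\rm intervals}\mathcal E_\tau\le\|Z_0\|^2+23V_0.\tag{18}$$
Since $aR'\le\|Z_L\|+\sqrt{V_L}$, we obtain $R'\le R+C\theta$.

*6) The final energy.* We have $kA=a\tau$ and $q'=(1-c-k)u+\omega$. With (13), these give $kV'\le a\tau\mathcal E_\tau+CD$. Since $V_i$ is nonincreasing, (18) yields
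$$kL\,V_{L-1}\le k\sum_{i=0}^LV_i\le Ca^2(R+\theta)^2.\tag{19}$$

It remains to show that $A\mathcal E_\tau\le CV$ in every interval. By (16), $2Af_\tau\le2V$. Since $A\varepsilon^2\le1$ and $A(1-\varepsilon)=\alpha\tau$,
$$A\|e'\|^2\le2\|w\|^2+2D_2.$$
Here $D_2\le3V$. Also $\|w\|^2\le\|p\|^2+2Af_0\le CV$, by (11) and $p=(q+z)/(1-c)$. Therefore (19) gives
$$\mathcal E'\le CV_{L-1}/A\le C(R+\theta)^2a/N.\qquad\blacksquare$$

### D. Proof of the Upper Bounds in Theorems 1 and 2

By scale invariance, assume $\|x^0\|=\sigma/2$. The point $x$ with $x-\nabla\Phi(x)=x^0$ has $\|x\|\le2\|x^0\|$. Hence $f(x^0)\le\|x^0\|^2$, and the initial energy is at most $\Delta_0=\sigma^2$.

In any state, smoothness and $\|\nabla\Phi\|^2\le\Phi$ give $\Phi(x)\le2\Phi(y)+\frac12\|x-y\|^2\le\mathcal E$. It therefore suffices to bound the final energy.

Below, every phase has $\theta\le1$, and the values of $\theta$ over all phases sum to at most $12$. By Lemma 2, $R$ stays below an absolute constant. Each phase then ends with
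$$\mathcal E'\le C_1a/N,\qquad C_1\ge1.\tag{20}$$

*1) Edge schedule within a stage.* Let $\sigma/\tau\le\alpha\le\sigma$, $0<\theta\le1$ and $\mathcal E\le\theta^2\alpha^2$. We schedule the next $N$ iterations with constant $\gamma=1-\alpha$, so that the phase parameters sum to at most $3\theta$ and
$$\mathcal E'\le C\theta^{-8}\Delta_*,\qquad\text{where }\Delta_*=\alpha\tau/N^2.\tag{21}$$

Let $n=N/\tau$, and let $C_2$ be a large constant. If $n\le C_2\theta^{-8}$, one worker phase gives $\mathcal E'\le C_1n\Delta_*$, which suffices.

Otherwise, first run a worker phase of length between $N/4$ and $N/2$ that ends at an aggregation. It gives $\mathcal E\le4C_1n\Delta_*$. Let $J=\lceil\log_{16}n\rceil$ and $\Lambda=2^{11}C_1/\theta$. For $l=J,J-1,\dots,1$, run an edge phase with parameter $\theta2^{-l}$ and with
$$a_l=\frac{32\Lambda\,8^l\alpha}{\theta n},\qquad\text{length }\tau\lfloor n2^{-l-1}\rfloor.$$
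Since $2^J\le2n^{1/4}$, a large $C_2$ ensures that $a_l\le\sigma\alpha$ and that phase $l$ has length at least $N2^{-l-2}$. The lengths sum to at most $N/2$.

We show by induction that phase $l$ starts with $\mathcal E\le\Lambda^216^l\Delta_*$. This holds for $l=J$. If it holds for $l$, then $A\le1+\alpha\tau\le32^2\alpha\tau$ gives $A\mathcal E\le(\theta2^{-l}a_l)^2$. By (20), the phase ends with
$$\mathcal E\le\frac{128C_1\Lambda}\theta\,16^l\Delta_*=\Lambda^216^{l-1}\Delta_*.$$

After the last edge phase, $\mathcal E\le\Lambda^2\Delta_*\le\Lambda^2\alpha^2/(\sigma n^2)\le\theta^2\alpha^2$, again for large $C_2$. Any remaining iterations form a worker phase, which does not increase $\mathcal E$. This proves (21).

*2) All stages.* We may assume that $T$ exceeds an absolute constant, since otherwise gradient descent suffices. We may also assume $r\le\log_2\log_2T$. Indeed, $T\le Q\le T^2$, so $r=\lfloor\log_2\log_2T\rfloor$ already gives $Q^{-2+2^{-r}}\le16T^{-2}$.

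In Algorithm 2 we have $\sum_i\theta_i\le4$, $\theta_i\ge2^{i-r}$ and $N_i\ge T2^{i-r-2}$. Suppose that stage $i$ starts with $\mathcal E\le\Delta_i$ and that $\alpha_i\le\sigma$. Then $\mathcal E\le\theta_i^2\alpha_i^2$. Apply (20) for Theorem 1, or (21) for Theorem 2. For a large absolute $B$, the stage ends with $\mathcal E\le\Delta_{i+1}$.

By (2), $Q\ge T$ and induction,
$$\Delta_i\le\lambda_i\max\{Q^{-2+2^{1-i}},\;T^{-2}\},\qquad\text{where }\lambda_0=1,\quad\lambda_{i+1}=B^{r-i+1}\sqrt{\lambda_i}.$$
All $\lambda_i$ are at most $B^{2r+2}$. For $i\ge1$ and large $T$, this gives
$$\sqrt{\Delta_i}/\theta_i\le(2B)^{r+1}/\sqrt T\le\sigma.$$
Also $\alpha_0=\sigma$. Hence $\alpha_i\le\sigma$ in every stage, and all factors are admissible. Finally,
$$\lambda_{r+1}=B^{\sum_{j=0}^r(j+1)2^{-j}}\le B^4,$$
so the final energy is at most $B^4\max\{Q^{-2+2^{-r}},T^{-2}\}$. $\blacksquare$

### E. Proof of Theorem 3

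Let $\beta=1$, $x^0=1$ and $H=\eta h(1,T)$. By Lemma 1(b), $\eta\sum_sh(s,T)\le HT$.

If $H\le2$, take $F=\psi_\nu$. By (1), $x^T\ge1-\nu HT$. Choosing $\nu=1/(2HT+1)$ gives
$$F(x^T)\ge\nu(1-\nu HT)-\frac{\nu^2}2=\frac1{4HT+2}\ge\frac1{8T+2}.$$

If $H>2$, take $F(x)=\psi_1(x)+\psi_\nu(-x)$, which is convex and $1$-smooth with minimum $F(0)=0$. The first gradient is $1$, and all gradients are at least $-\nu$. Hence $-x^T\ge H-1-\nu HT$. Choosing $\nu=(H-1)/(2HT+1)$ gives
$$F(x^T)\ge\frac{(H-1)^2}{4HT+2}\ge\frac{H/2}{4HT+2}\ge\frac1{8T+2}.$$

For the upper bound, [20, Theorem 1.3] states that gradient descent with $0<\eta<2$ has
$$\mathrm{Err}\le\frac12\max\Big\{\frac1{1+2\eta T},\;(1-\eta)^{2T}\Big\}.$$
Take $\eta=2-\ln(4T)/(2T)$. Then $(1-\eta)^{2T}\le1/(4T)\le1/(1+2\eta T)$, and $1+2\eta T=4T+1-\ln(4T)$. $\blacksquare$
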